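\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cd}{\xrightarrow{d}}
\newcommand{\el}{\partial}
\newcommand{\tmix}{t_{\rm mix}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Short Proofs for Mixing and Transition Times of CSMA Networks on Complete Partite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard Markov model of a CSMA network, unblocked nodes activate at rate $\nu$ and active nodes deactivate at unit rate. For a fixed complete partite interference graph with at least two components, Zocca, Borst and van Leeuwaarden found that the mixing time has order $\nu^{L_2-1}$ as $\nu\to\infty$, where $L_2$ is the size of the second-largest component. They also determined the asymptotic mean and law of the transition time between states in different components.

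We give short, self-contained proofs of these results. The upper bound on the mixing time follows from the probability of running along one path in one unit of time, and the lower bound from counting the jumps across one edge. The two bounds have the same order for all $\nu\ge1$ and every fixed total variation threshold $\epsilon<1/2$. The mean and the law of the transition time both follow from summing the generator over one side of an edge.
\end{abstract}

\section{Introduction and motivation}
\label{sec1}

Consider wireless nodes that contend for a medium under a CSMA protocol, with conflicts recorded by an interference graph. An inactive node with no active neighbor becomes active at rate $\nu$, and an active node becomes inactive at rate~$1$. For large $\nu$, a group of compatible nodes can hold the medium for a very long time while all others starve.

Zocca, Borst and van Leeuwaarden~\cite{ZBL12} quantified this effect for complete $K$-partite graphs. Here the nodes form $K\ge2$ \emph{components} of fixed sizes $L_1\ge\dots\ge L_K$, and two nodes conflict exactly when their components differ. Their main result on mixing \cite[Thm.~V.1]{ZBL12} is
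\[
\tmix(\epsilon,\nu)=\Theta(\nu^{L_2-1}),\qquad \nu\to\infty,
\]
where the lower bound is derived for $\epsilon<1/4$. They also obtain the asymptotic mean and law of the transition time between components \cite[Thms.~IV.1, IV.2]{ZBL12}.

In \cite{ZBL12}, the upper bound on the mixing time rests on a coupling of three particles and on the asymptotics of mean transition times. The limit law rests on the spectral representation of birth-and-death passage times, Gershgorin estimates of the eigenvalues, a stochastic sandwich argument and a limit theorem for random sums. The same authors extend this treatment of transition times to component-dependent rates in \cite{ZBL14}, where the mixing time is bounded from below; see \cite{BBL13} for related lower bounds. The transition time results are restated in discrete time in \cite{NZB15}, and complete bipartite graphs are treated by potential theory in \cite{HNT17}. Another route to mixing times on trees is the theorem of Peres and Sousi \cite{PS11}, which compares them, for lazy walks, with hitting times of a central vertex. That route needs both their theorem and a hitting time estimate.

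We reprove the three theorems of \cite{ZBL12} without any of these tools. Our contributions are the following.

(i) We prove the mixing theorem directly from the transition rates, without hitting times or a coupling construction. From any state, the process activates the whole largest component by time~$1$, and is still in that state at time~$1$, with probability at least a constant times $\nu^{1-L_2}$. This already gives the sharp order of the upper bound.

(ii) The resulting bounds are explicit and match in order for all $\nu\ge1$ and every fixed $\epsilon<1/2$. The upper bound depends on $\epsilon$ through $\log(1/\epsilon)$ rather than $1/\epsilon$.

(iii) We derive the asymptotic mean and law of the transition time between different components from one lemma, for all $K\ge2$ at once.

The ingredients are classical. The upper bound uses Doeblin's minorization argument \cite[Ch.~4]{LPW09}; minorization along a path was used for simulated annealing by Mitra, Romeo and Sangiovanni-Vincentelli \cite{MRS86}. The lower bound is a direct form of the bottleneck argument \cite[Ch.~7]{LPW09}, with the same bottleneck as in \cite{ZBL12}. The identity behind (iii) is the one that yields mean passage times of birth-and-death processes \cite{K79}. The idea of showing that the solution of a Poisson or resolvent equation is nearly constant on each metastable set comes from the metastability literature; see Landim, Marcondes and Seo \cite{LMS21}. Our point is that these elementary devices suffice here, and we prove each one in the form needed.

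Section~\ref{sec2} sets up the model, Section~\ref{sec3} treats transition times, and Section~\ref{sec4} treats mixing times. The proof of the mixing theorem uses only the definitions in Section~\ref{sec2}. Section~\ref{sec5} concludes.

\section{Model description and preliminary results}
\label{sec2}

Fix $K\ge2$ and $L_1\ge\dots\ge L_K\ge1$, put $N=\sum_k L_k$, and let $\nu\ge1$. As in \cite{ZBL12}, we record only which component is active and how many of its nodes are. This gives a Markov process $(X_t)_{t\ge0}$ on the star-shaped tree
\[
\Omega=\{0\}\cup\C_1\cup\dots\cup\C_K,\quad
\C_k=\{(k,l):1\le l\le L_k\}.
\]
We call $l$ the \emph{level} of $(k,l)$, identify $(k,0)$ with the root~$0$, and write $\el_k=(k,L_k)$ for the leaf of branch~$k$. For $1\le l\le L_k$, the transition rates are
\begin{align*}
q((k,l-1),(k,l))&=(L_k-l+1)\nu,\\
q((k,l),(k,l-1))&=l.
\end{align*}
The generator is $Qf(x)=\sum_y q(x,y)(f(y)-f(x))$. The weights
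\[
w(k,l)=\binom{L_k}{l}\nu^l
\]
satisfy detailed balance: on the edge between $(k,l-1)$ and $(k,l)$, the product $w(x)q(x,y)$ equals
\[
c_{k,l}=l\binom{L_k}{l}\nu^l
\]
in both directions. The stationary distribution $\pi$ is therefore proportional to $w$.

We write $\PP_x$ and $\E_x$ for the process started at $x$, and $T_{x,y}$ for the time it takes this process to reach $y$. The transition time results will follow from the next identity.

\begin{lem}
\label{lem:cut}
Suppose that $S\subset\Omega$ is joined to its complement by a single edge $\{x,x'\}$, with $x\in S$. For every $f:\Omega\to\mathbb{R}$,
\[
w(x)q(x,x')\bigl(f(x')-f(x)\bigr)=\sum_{y\in S}w(y)\,Qf(y).
\]
\end{lem}
\begin{IEEEproof}
Expand the right-hand side. By detailed balance, each edge inside $S$ contributes two terms that cancel. Only the term of the edge $\{x,x'\}$ remains.
\end{IEEEproof}

\section{Transition times on arbitrary partite graphs}
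\label{sec3}

Fix states $a=(k_1,l_1)$ and $b=(k_2,l_2)$ with $k_1\ne k_2$ and $l_1,l_2\ge1$. Define
\begin{gather*}
L_*=\max_{k\ne k_2}L_k,\qquad K_*=\{k\ne k_2:L_k=L_*\},\\
\rho=\frac{|K_*|L_*}{L_{k_2}},\qquad p_*=\frac{\rho}{1+\rho},\qquad \theta=\nu^{L_*-1}.
\end{gather*}
Let $I=1$ if $k_1\in K_*$ and $I=0$ otherwise. The next two statements are Theorems IV.1 and IV.2 of \cite{ZBL12}, with an error term added to the first.

\begin{thm}
\label{thm:mean}
As $\nu\to\infty$,
\[
\E T_{a,b}=\Bigl(\frac{I}{L_*}+\frac{|K_*|}{L_{k_2}}+O(1/\nu)\Bigr)\nu^{L_*-1}.
\]
\end{thm}

\begin{thm}
\label{thm:law}
Let $M=G+I$, where $\PP\{G=n\}=(1-p_*)p_*^n$ for $n\ge0$. Let $Y_1,Y_2,\dots$ be unit-mean exponential variables, independent of each other and of $M$. Then
\[
\frac{T_{a,b}}{\E T_{a,b}}\cd\frac1{\E M}\sum_{i=1}^M Y_i,\qquad\nu\to\infty.
\]
\end{thm}

Write $u\approx v$ for $u-v=O(1/\nu)$. Let
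\[
D=\Omega\setminus\{(k_2,l):l\ge l_2\}
\]
be the set of states that can be visited on the way from $a$ to~$b$.

\begin{lem}
\label{lem:flat}
Let $f:\Omega\to\mathbb{R}$ depend on $\nu$, and suppose that $g=\theta\,Qf$ is bounded on $D$, uniformly in $\nu$. Then $f(a)\approx f(\el_{k_1})$, and
\begin{align}
f(0)-f(\el_k)&\approx \mathbf{1}_{\{k\in K_*\}}\frac{g(\el_k)}{L_*},\qquad k\ne k_2,\label{eq:out}\\
f(b)-f(0)&\approx\frac1{L_{k_2}}\sum_{k\in K_*}g(\el_k).\label{eq:in}
\end{align}
\end{lem}
\begin{IEEEproof}
Take $(k,l)\in D\cup\{b\}$ with $l\ge1$, and delete the edge between $(k,l-1)$ and $(k,l)$. Let $S$ be the part of the tree not containing $b$. Then $S\subseteq D$, and all levels in $S$ are at most $\max\{L_*,l-1\}$. By Lemma~\ref{lem:cut}, the increment of $f$ across this edge, in the direction of $b$, is
\[
\Delta_{k,l}=\frac1{\theta c_{k,l}}\sum_{y\in S}w(y)g(y).
\]
If $l\ge2$, then $\theta c_{k,l}\ge\nu^{L_*+l-1}$, so
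\[
\Delta_{k,l}=O(\nu^{1-l}+\nu^{-L_*})\approx0.
\]
Hence $f(k,1)\approx f(k,l)$ for all $(k,l)\in D\cup\{b\}$ with $l\ge1$. In particular, $f(a)\approx f(\el_{k_1})$.

If $l=1$, then $\theta c_{k,1}=L_k\nu^{L_*}$. The leaves $\el_j$ with $j\in K_*$ have weight $\nu^{L_*}$, and every other state of $S$ has weight $O(\nu^{L_*-1})$. Thus
\[
\Delta_{k,1}\approx\frac1{L_k}\sum_{j\in K_*:\ \el_j\in S}g(\el_j).
\]
For $k\ne k_2$ we have $S=\C_k$, which gives \eqref{eq:out}. For $k=k_2$ we have $S=\Omega\setminus\C_{k_2}$, which gives \eqref{eq:in}.
\end{IEEEproof}

\subsection{Asymptotic growth rate}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mean}]
Take $f(x)=\E T_{x,b}/\theta$, so that $f(b)=0$. Conditioning on the first jump gives $g=-1$ on $D$. Then \eqref{eq:in} gives $f(0)\approx|K_*|/L_{k_2}$, and \eqref{eq:out} gives $f(a)\approx f(0)+I/L_*$.
\end{IEEEproof}

\subsection{Asymptotic distribution}

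\begin{IEEEproof}[Proof of Theorem~\ref{thm:law}]
Fix $s>0$ and take $f(x)=\E\exp(-sT_{x,b}/\theta)$, so that $f(b)=1$. Conditioning on the first jump gives $g=sf\in[0,s]$ on $D$. Put $\varphi=L_*/(L_*+s)$, the Laplace transform of $Y_1/L_*$.

By \eqref{eq:out}, $f(\el_k)\approx\varphi f(0)$ for $k\in K_*$, and $f(a)\approx\varphi^If(0)$. Since $s\varphi=L_*(1-\varphi)$, relation \eqref{eq:in} becomes $1-f(0)\approx\rho(1-\varphi)f(0)$. Therefore
\begin{equation}
\label{eq:laplace}
f(a)\approx\frac{\varphi^I}{1+\rho(1-\varphi)}=\varphi^I\,\frac{1-p_*}{1-p_*\varphi}=\E\varphi^M.
\end{equation}
The continuity theorem for Laplace transforms now gives $T_{a,b}/\theta\cd L_*^{-1}\sum_{i=1}^MY_i$. Finally, by Theorem~\ref{thm:mean}, $\E T_{a,b}/\theta\to(I+\rho)/L_*=\E M/L_*$.
\end{IEEEproof}

If $I=1$, the right-hand side of \eqref{eq:laplace} equals $(1+(1+\rho)s/L_*)^{-1}$, so the limit is exponential. This is always the case for $K=2$, which recovers the bipartite results \cite[Thms.~III.1, III.2]{ZBL12}. If $I=0$, the limit has an atom of mass $1-p_*$ at zero.

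\section{Mixing times}
\label{sec4}

\subsection{Main result}

Let
\begin{align*}
d(t)&=\max_{x\in\Omega}\|\PP_x\{X_t\in\cdot\}-\pi\|_{\rm TV},\\
\tmix(\epsilon,\nu)&=\inf\{t\ge0:d(t)\le\epsilon\}.
\end{align*}

\begin{thm}
\label{thm:mix}
Let $A=(2eN^2)^N$. For all $\nu\ge1$ and $0<\epsilon<1$,
\[
\frac{1-\pi(\C_2)-\epsilon}{L_2}\le\frac{\tmix(\epsilon,\nu)}{\nu^{L_2-1}}\le A\Bigl(1+\log\frac1\epsilon\Bigr).
\]
In particular, $\tmix(\epsilon,\nu)=\Theta(\nu^{L_2-1})$ for every fixed $\epsilon\in(0,1/2)$.
\end{thm}

The last assertion follows from the bounds because $\pi(\C_2)\le\pi(\C_1)$, and so $\pi(\C_2)\le1/2$. Larger values of $\epsilon$ are discussed in Remark~\ref{rem:eps}.

\subsection{Upper bound using a single path}

On the direct path to $\el_1$, the only unlikely steps are deactivations that compete with activations. There are at most $L_2-1$ of them, and each costs a factor of order $1/\nu$.

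\begin{prop}
\label{prop:path}
For all $x\in\Omega$ and $\nu\ge1$,
\[
\PP_x\{X_1=\el_1\}\ge\delta:=\nu^{1-L_2}/A.
\]
\end{prop}
\begin{IEEEproof}
The path in the tree from $x$ to $\el_1$ has $n\le N$ steps. Consider the event that the first $n$ jumps follow this path, each after a holding time of at most $1/N$, and that the process then stays at $\el_1$ for more than one unit of time. On this event, $X_1=\el_1$.

The total jump rate of every state lies in $[1,N\nu]$. So each of the $n$ holding times is short enough with probability at least $1-e^{-1/N}\ge1/(2N)$. Independently of the holding time, the jump goes in the prescribed direction with probability
\begin{itemize}
\item at least $1/N$ if it leads away from the root, since its rate is then at least $\nu$;
\item exactly $1$ if it starts at a leaf;
\item at least $1/(N\nu)$ otherwise.
\end{itemize}
Steps of the third kind occur only if $x\in\C_k$ with $k\ge2$. They start at distinct states among $(k,1),\dots,(k,L_k-1)$, so there are at most $L_2-1$ of them. The final stay has probability $e^{-L_1}\ge e^{-N}$. Multiplying, the event has probability at least $(2N^2)^{-N}e^{-N}\nu^{1-L_2}=\delta$.
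\end{IEEEproof}

We finish with Doeblin's argument. By Proposition~\ref{prop:path}, the time-one transition matrix can be written as
\[
P(x,y)=\delta\,\mathbf{1}_{\{y=\el_1\}}+(1-\delta)R(x,y),
\]
with $R$ stochastic. For any distribution $\mu$, we get
\[
\mu P-\pi=(\mu-\pi)P=(1-\delta)(\mu-\pi)R.
\]
A stochastic matrix does not increase total variation, so $d(n)\le(1-\delta)^n\le e^{-\delta n}$ for all integers $n\ge0$. Hence
\[
\tmix(\epsilon,\nu)\le\Bigl\lceil\frac1\delta\log\frac1\epsilon\Bigr\rceil\le\frac1\delta\Bigl(1+\log\frac1\epsilon\Bigr),
\]
which is the upper bound in Theorem~\ref{thm:mix}.

\subsection{Lower bound by counting exits}

\begin{prop}
\label{prop:exit}
For all $t\ge0$,
\[
\PP_{\el_2}\{X_t\notin\C_2\}\le tL_2\nu^{1-L_2}.
\]
\end{prop}
\begin{IEEEproof}
Let $J$ be the number of jumps from $(2,1)$ to $0$ during $[0,t]$. This transition has rate~$1$, so in stationarity $\E_\pi J=t\,\pi(2,1)$. Also $\E_\pi J\ge\pi(\el_2)\,\E_{\el_2}J$. Leaving $\C_2$ requires such a jump, and therefore
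\[
\PP_{\el_2}\{X_t\notin\C_2\}\le\E_{\el_2}J\le t\,\frac{\pi(2,1)}{\pi(\el_2)}=tL_2\nu^{1-L_2}.
\]
\end{IEEEproof}

It follows that
\[
d(t)\ge\PP_{\el_2}\{X_t\in\C_2\}-\pi(\C_2)\ge1-\pi(\C_2)-tL_2\nu^{1-L_2}.
\]
Thus $d(t)\le\epsilon$ forces $t\ge(1-\pi(\C_2)-\epsilon)\nu^{L_2-1}/L_2$. This completes the proof of Theorem~\ref{thm:mix}.

\begin{rem}
\label{rem:eps}
Let $r$ be the number of components of size $L_1$. As $\nu\to\infty$, $\pi(\C_2)$ tends to $0$ if $r=1$ and to $1/r$ if $r\ge2$. Theorem~\ref{thm:mix} thus gives the order $\nu^{L_2-1}$ for all $\epsilon<1$ in the first case, and for all $\epsilon<1-1/r$ in the second.

Some restriction on $\epsilon$ is necessary. Suppose that all $K$ components have the same size, and let $t=\nu^{-1/2}$. Jumps towards the root have rate at most $N$, and jumps away from it have rate at least $\nu$. So from any starting state, $X_t$ is a leaf with probability tending to~$1$. Each leaf has stationary mass tending to $1/K$, whence $d(t)\le1-1/K+o(1)$. Consequently $\tmix(\epsilon,\nu)\to0$ for $\epsilon>1-1/K$. For $K=2$, this shows that the constant $1/2$ in Theorem~\ref{thm:mix} cannot be increased.
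\end{rem}

\begin{rem}
The coupling in \cite[Sec.~V-B]{ZBL12} bounds $d(t)$ by the tail of the transition time from $\el_2$ to $\el_1$ for the process restricted to the two longest branches. As stated, that bound does not hold for all graphs. Suppose that $L_1>L_2$ and that $m\ge2$ components have size $L_2$. Then $\pi(\el_1)\to1$, so $d(t)\ge\PP\{T_{\el_2,\el_1}>t\}-o(1)$ uniformly in $t$. For $u>0$, Theorems~\ref{thm:mean} and~\ref{thm:law} give
\[
\liminf_{\nu\to\infty}d(u\nu^{L_2-1})\ge\exp\Bigl(-\frac{u}{1/L_2+m/L_1}\Bigr).
\]
The two-branch tail tends to the same expression with $m=1$, which is strictly smaller. By Theorem~\ref{thm:mix}, the order of the mixing time is unaffected.
\end{rem}

\section{Conclusion and extensions}
\label{sec5}

On a fixed complete partite graph with a common activation rate, one path and one edge determine the order of the mixing time for $\epsilon<1/2$. A single summation identity determines the asymptotic mean and law of the transition times between components. We have not tried to optimize the constant $A$, and we have not treated the component-dependent rates of \cite{ZBL14}.

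The proof of Theorem~\ref{thm:mix} does not need the state space to be a tree. It gives the same bounds for the unaggregated process, which records the set of active nodes. For the upper bound, switch off the active nodes outside the first component one at a time, and then switch on the inactive nodes of that component. The only change in Proposition~\ref{prop:path} is that a prescribed deactivation from a fully active component has probability $1/L_k\ge1/N$ instead of~$1$, and $A$ already allows for this. The lower bound carries over because aggregating states cannot increase total variation distance.

\end{document}
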